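# A Sharp Limit Theory of Foundation Models: Exact Condensing Thresholds at Finite and Infinite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model built by stacking blocks $T_1,T_2,\dots$ has a limit architecture if the compositions $T_n\circ\cdots\circ T_1$ converge. The criterion of Shu, Jia, Meng and Xu asks that $\mathrm{Lip}(T_n)\le 1$ and that the blocks approach a single generalized projection with summable errors. We remove the first requirement. We replace the second by a condition in which the features follow moving sets, whose motion has a modulus of continuity $\omega$ and may have infinite length. We then determine which moduli force the limit to exist. (i) In $\mathbb R^d$, $d\ge2$, the necessary and sufficient condition is $\int_0^1\omega(t)^2t^{-2}\,dt<\infty$. The earlier criterion falls under the case $\omega=0$. (ii) In an infinite-dimensional Hilbert space it is the strictly stronger condition $\int_0^1\omega(t)t^{-3/2}\,dt<\infty$. (iii) For strongly quasi-nonexpansive blocks with a uniform error bound, finite $r$-variation guarantees a limit architecture if and only if $r<2$. Convergence is in norm, uniform in the input, and comes with explicit rates. The examples proving necessity consist of metric projections.

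## 1 Introduction

A scaling law in depth measures the distance from a network to its infinitely deep counterpart, so it presupposes that this counterpart exists. Shu, Jia, Meng and Xu [1] call it the *limit architecture*. Their main result [1, Theorem 5] concerns quasi-asymptotically regular blocks. It states that the limit exists exactly when $\mathrm{Lip}(T_n)\le1$ for large $n$ and

$$\sum_n\|T_n-T\|<\infty \tag{1}$$

for some generalized projection $T$. They call (1) the *condensing property*.

At finite width these conditions are sufficient. Neither is necessary, however, and at infinite width they do not give norm convergence (Section 4.3). This leaves the question of how much condensation a network really needs.

Condition (1) charges each block for its whole deviation from $T$. Our starting point is that moving the set which attracts the features has a much smaller cost, namely the *product* of the displacement of the set and the displacement of the features. We sum these products over all scales, as in Young's theory of integration. Our findings are as follows.

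- **The threshold at finite width.** In $\mathbb R^d$, $d\geq 2$, every $\omega$-condensing sequence of blocks has a limit architecture if and only if $\int_0^1\omega(t)^2t^{-2}dt<\infty$ (Theorem 1). Sequences satisfying (1) are $0$-condensing. No Lipschitz condition is used.
- **The threshold at infinite width.** In infinite-dimensional Hilbert space the exact condition is $\int_0^1\omega(t)t^{-3/2}dt<\infty$ (Theorem 2). If it fails, even weak convergence can fail. Sufficiency extends to Banach spaces (Theorem 3).
- **Scaling laws without summability.** Under a weakened form of the error bound used in [1, Theorem 8], we obtain power laws in the depth that need neither (1) nor a common fixed point (Theorem 4).

Here necessity refers to the modulus: for every modulus that violates the integral condition we construct a divergent network.

Section 2 discusses earlier work. Sections 3 and 4 give the formulation and the tools, and Sections 5 and 6 state the theorems. Proofs are in the appendices.

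## 2 Related Work

### 2.1 Infinite Depth and Perturbed Iterations

Xu and Zhang [2] and Huang and Zhang [3] prove convergence of deep ReLU and residual networks under absolute summability conditions on the weights. Summable errors are also the standard hypothesis for inexact and non-stationary fixed-point iterations [4, 5, 6]. Our condition (C1) is a quasi-Fejér inequality in the sense of [4], and the case $\omega=0$ of our results belongs to that theory. The error bound that we use is the linear regularity studied by Bauschke, Noll and Phan [7].

Genel and Lindenstrauss [8] showed that firmly nonexpansive iterates need not converge in norm. Bauschke and Tung [9] recently gave a simpler example, which can be built from translates of one function in $L^2$. Our infinite-dimensional example also uses such translates, at many scales at once.

### 2.2 Moving Sets and Young Integration

Successive projection onto moving convex sets is Moreau's catching-up scheme [10], whose theory assumes bounded variation. Rougher motions have been treated for sets with interior points [11, 12]. For non-autonomous monotone evolutions, Baillon and Cominetti [13] assume paths of minimizers of finite length. Attouch, Cabot and Czarnecki [14] assume an integrable defect at each limiting equilibrium, and the elementary square-summable case of Proposition 2 is close in spirit to their condition. We need no bounded variation, no interior point, and no summable defect relative to the limit set.

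Our finite-width integral is Young's condition for the Stieltjes integral of two paths with modulus $\omega$ [15]; see [16] for its sharpness in that setting. The lacunary loops in Appendix B.3 are the classical examples of that theory. The halving decomposition in Section 4.1 is also a standard device, used for instance by Davie [17]. In our problem the regularity of one of the two paths, the orbit, is unknown, and the blocks have no smoothness from which to derive it. To our knowledge, the two thresholds for this problem, and the gap between them, are new.

## 3 Formulation and Modelling for the Condensing Property

### 3.1 Prerequisites

Let $D$ be a nonempty bounded closed convex subset of a real Banach space $X$. Blocks are arbitrary maps $T_n:D\to D$. Put $f_n=T_n\circ\cdots\circ T_1$ and $\|S-T\|=\sup_{x\in D}\|Sx-Tx\|$. We say that the **limit architecture exists** if $\|f_n-f^*\|\to0$ for some map $f^*$. This convergence is preserved by any input embedding with values in $D$. The Hausdorff distance is denoted by $d_H$.

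We recall three notions from [1]. If $L$ denotes the Lipschitz constant, then $\mathrm{Lip}(T)=\lim_n L(T^n)^{1/n}$. A map $T$ is *quasi-asymptotically regular* if
$$\|Tx-z\|\le\|x-z\|-\psi(\|x-Tx\|)\qquad(x\in D,\ z\in\operatorname{Fix}T)$$
for a strictly increasing $\psi$ with $\psi(0)=0$. A *generalized projection* is a Lipschitz self-map with this property and $\mathrm{Lip}(T)\le1$.

Fix $s\in[1,2]$ and $K$ such that, with the convention $0^0=1$,

$$\big|\,\|y+u+v\|^s-\|y+u\|^s-\|y+v\|^s+\|y\|^s\big|\le K\|u\|^{s-1}\|v\|\qquad(y,u,v\in X). \tag{2}$$

Every Banach space satisfies (2) with $s=1$ and $K=2$. For $s>1$, it holds whenever the derivative of $\|\cdot\|^s$ is $(s-1)$-Hölder. This covers $L^p$, $1<p<\infty$, with $s=\min\{p,2\}$ [18]. **In a Hilbert space we always take $s=K=2$.**

### 3.2 Formulation of the Condensing Property

**Definition 1 (Gauge and clock).** A *gauge* is a function $\omega:[0,\infty)\to[0,\infty)$ such that, for some $0<\alpha\le\beta<1$,
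$$\lambda^\alpha\omega(t)\le\omega(\lambda t)\le\lambda^\beta\omega(t)\qquad(\lambda\ge1,\ t\ge0).$$
A *clock* is a bounded nondecreasing real sequence $(t_n)$. We write $h_m=\lim_nt_n-t_m$.

Examples of gauges are $\omega=0$ and $\omega(t)=t^{1/r}$ with $r>1$.

**Definition 2 ($\omega$-condensing blocks).** The sequence $(T_n)$ is *$\omega$-condensing* if there are nonempty closed sets $F_n\subset D$, a clock, and summable numbers $\eta_n\ge0$ with the following properties.

- **(C1)** $\|T_nx-z\|^s\le\|x-z\|^s+\eta_n$ for all $x\in D$ and $z\in F_n$.
- **(C2)** $d_H(F_m,F_n)\le\omega(t_n-t_m)$ for all $m<n$.
- **(C3)** The lags $\ell_n=\sup_{x\in D}\operatorname{dist}(f_n(x),F_n)$ tend to zero, and $\sum_k(\ell_k^*)^{s-1}\omega(1/k)<\infty$, where $\ell_k^*$ is the $k$-th largest lag.

Section 4.2 verifies these properties from conditions on the blocks alone. Let $\ell^*_{m,k}$ be the $k$-th largest term of $(\ell_n)_{n\ge m}$. Our estimates use the quantities

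$$\Gamma_m=\ell_m+\Big(\sum_{k>m}\eta_k+\sum_{k\ge1}(\ell_{m,k}^*)^{s-1}\omega(h_m/k)\Big)^{1/s},$$

$$\Omega(h)=\Big(\sum_{j\ge0}2^j\omega(2^{-j}h)^s\Big)^{1/s},\qquad \Omega^+(h)=\sum_{j\ge0}2^{j/s}\omega(2^{-j}h).$$

Clearly $\Omega\le\Omega^+$. For $h\le1$ we have $\omega(ht)\le h^\alpha\omega(t)$. Hence $\Gamma_m\to0$, and each of $\Omega(h_m)$, $\Omega^+(h_m)$ tends to zero if the corresponding function is finite at $1$. By monotonicity of $\omega$,

$$\Omega(1)<\infty\iff\int_0^1\frac{\omega(t)^s}{t^2}dt<\infty,\qquad \Omega^+(1)<\infty\iff\int_0^1\frac{\omega(t)}{t^{1+1/s}}dt<\infty .$$

Constants implied by $\lesssim$ depend only on $\alpha,\beta,s,K$ and on the constants $\gamma,\kappa$ of Definition 3.

## 4 Research Tools

### 4.1 Multiscale Error Decomposition

Fix an $\omega$-condensing sequence, an orbit $x_k=f_k(x)$, and indices $m<n$. Put $h=h_m$.

We build a finite tree of integer intervals with root $[m,n]$ at level $0$. An interval $[a,a+1]$ is a leaf. For any longer interval $[a,b]$, let $c$ be the largest index in $[a,b-1]$ with $t_c\le(t_a+t_b)/2$. Its children are the nondegenerate intervals among
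$$[a,c],\qquad[c,c+1],\qquad[c+1,b].$$
At most two children are not leaves, and each of those has at most half the clock length of its parent. So level $j$ has at most $2^{j+1}$ vertices, and its non-leaves have clock length at most $2^{-j}h$.

For $I=[a,b]$ at level $j$, define
$$w_I=w_j=\omega(2^{1-j}h),\qquad u_I=x_b-x_a,\qquad \sigma_I=w_I+\ell_a+\ell_b,\qquad F_I=F_b,$$
$$Q_I(z)=\|x_b-z\|^s-\|x_a-z\|^s.$$
Set $E_I=\eta_b$ if $I$ is a leaf, and otherwise
$$E_I=\sum_{J\text{ child of }I}\big(E_J+Kw_J\|u_J\|^{s-1}\big).$$
With $\eta=\sum_{m<k\le n}\eta_k$, the value at the root is

$$E=\eta+K\sum_{I\ne\text{root}}w_I\|u_I\|^{s-1}. \tag{3}$$

**Lemma 1.** *For every vertex $I=[a,b]$:*

*(i) $Q_I(z)\le E_I$ for all $z\in F_I$;*

*(ii) $\|u_I\|\le2(\ell_a+w_I)+E_I^{1/s}$.*

*Moreover, (iii) $R:=\sum_Iw_I\sigma_I^{s-1}\lesssim\Gamma_m^s+\Omega(h)^s$.*

### 4.2 Verifying the Condensing Property

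The first proposition shows that at finite width, in any norm, Definition 2 includes the hypotheses of [1].

**Proposition 1.** *Let $D$ be compact, and let $T:D\to D$ be continuous and quasi-asymptotically regular. Every sequence of blocks satisfying (1) is $0$-condensing.*

**Definition 3 (Regular blocks).** In a Hilbert space, a sequence $(T_n)$ is *regular* if each $\operatorname{Fix}T_n$ is nonempty and there are $\gamma,\kappa>0$ such that, for all $n$, $x\in D$ and $z\in\operatorname{Fix}T_n$,
$$\|T_nx-z\|^2\le\|x-z\|^2-\gamma\|x-T_nx\|^2,\qquad \operatorname{dist}(x,\operatorname{Fix}T_n)\le\kappa\|x-T_nx\|.$$

These are the two inequalities of [1, Theorem 8], with the common fixed point replaced by each block's own fixed-point set. Metric projections onto closed convex subsets of $D$ are regular with $\gamma=\kappa=1$.

For regular blocks, the replacement for (1) is

$$\|T_m-T_n\|\le\omega(t_n-t_m)\quad\text{for some clock and all }m<n. \tag{4}$$

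A constant factor on the right can be absorbed by rescaling the clock.

**Proposition 2.** *Let $X$ be a Hilbert space and $\Omega(1)<\infty$. Let $(S_n)$ be a regular sequence satisfying (4), and put $\epsilon_n=\|T_n-S_n\|$. Suppose that either*

*(a) $\sum\epsilon_n<\infty$, or*

*(b) $(T_n)$ is regular and $\sum\epsilon_n^2<\infty$.*

*Then $(T_n)$ is $\kappa\omega$-condensing, and for some $\varrho<1$,*

$$\ell_n\le\varrho\,\ell_{n-1}+\kappa\,\omega(t_n-t_{n-1})+\epsilon_n. \tag{5}$$

*In case (b), $\Gamma_m\lesssim\ell_m+(\sum_{k>m}\epsilon_k^2)^{1/2}+\Omega(h_m)$.*

Lemma 1 and both propositions are proved in Appendix A.

### 4.3 Examples

**Example 1 (Residual ReLU blocks).** Let $T_nx=x-W_n^\top y$, where $y=\mathrm{ReLU}(W_nx)$ and $\mu^2I\preceq W_nW_n^\top\preceq I$ with $\mu>0$. The fixed points form the cone $\{z:W_nz\le0\}$. For $z$ in this cone,
$$\langle W_n^\top y,x-z\rangle\ge\|y\|^2\ge\|W_n^\top y\|^2 .$$
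So the first inequality of Definition 3 holds with $\gamma=1$, and the unit ball $D$ is invariant. The point $x-W_n^\top(W_nW_n^\top)^{-1}y$ lies in the cone, and projection onto the cone preserves $D$. This gives $\kappa=\mu^{-2}$. Also $\|T_m-T_n\|\le2\|W_m-W_n\|$, so (4) can be checked on the weights.

**Example 2 (The conditions of [1] are not necessary).** Let $T_n$ project $[0,1]$ onto $[0,n/(n+1)]$. Then $f_n=T_1$ for all $n$. But $\|T_n-\mathrm{Id}\|=1/(n+1)$, so (1) fails for every $T$.

On the unit disc, let $T(re^{i\vartheta})=\frac r2e^{4i\vartheta}$. This Lipschitz map satisfies $|Tx|\le|x|-\frac13|x-Tx|$, and $T^n\to0$ uniformly. Yet $L(T^n)=2^n$, so $\mathrm{Lip}(T)=2$.

**Example 3 (A condition on the lags is needed).** On the unit disc let $T_nz=\cos(1/n)e^{i/n}z$. These firmly nonexpansive blocks satisfy (C1) and (C2) with $F_n=\{0\}$. They have finite total variation, and $\sum\|T_n-\mathrm{Id}\|^2<\infty$. Still, every nonzero orbit diverges, because $\prod\cos(1/n)>0$ and $\sum1/n=\infty$.

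In infinite dimension, the firmly nonexpansive map of [8] gives a constant sequence that satisfies the conditions of [1] and has no norm limit.

## 5 The Necessary and Sufficient Conditions for Existence of the Limit Architecture

The following theorems treat Euclidean, Hilbert and Banach spaces in turn. They are proved in Appendix B.

**Theorem 1 (Finite width).** *Let $X=\mathbb R^d$ be Euclidean with $d\ge2$, and let $\omega$ be a gauge. The following are equivalent.*

*(a) $\displaystyle\int_0^1\omega(t)^2t^{-2}\,dt<\infty$.*

*(b) On every $D\subset X$, every $\omega$-condensing sequence has a limit architecture.*

*(c) On every $D\subset X$, every regular sequence satisfying (4) has a limit architecture.*

*If (a) holds, every $\omega$-condensing sequence satisfies*
$$\|f_m-f^*\|\lesssim d^{3/4}\big(\Gamma_m+\Omega(h_m)\big).$$
*If (a) fails, there are projections onto segments that satisfy (4) and have no convergent orbit.*

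**Theorem 2 (Infinite width).** *Let $X$ be an infinite-dimensional Hilbert space and $\omega$ a gauge. Each of the statements (b) and (c) above is equivalent to*
$$\int_0^1\omega(t)t^{-3/2}\,dt<\infty .$$
*If the integral diverges, there are projections onto translates of one bounded closed convex set that satisfy (4) and have an orbit with no weak limit.*

**Theorem 3 (Banach spaces).** *Let $X$ satisfy (2), and let $\omega$ be a gauge with $\int_0^1\omega(t)t^{-1-1/s}dt<\infty$. Every $\omega$-condensing sequence has a limit architecture, and*
$$\|f_m-f^*\|\lesssim\Gamma_m+\Omega^+(h_m).$$

For $r\ge1$, define the tail $r$-variation by
$$V_r(m)^r=\sup_{m\le n_0<\dots<n_k}\ \sum_{i=1}^k\|T_{n_i}-T_{n_{i-1}}\|^r .$$
If $V_r(1)<\infty$, then (4) holds with $\omega(t)=t^{1/r}$ and $t_n=-V_r(n)^r$. Conversely, (4) with this $\omega$ gives $V_r(1)<\infty$. Since $V_r(1)$ is nonincreasing in $r$, we obtain the following.

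**Corollary 1.** *In a Hilbert space of dimension at least two, finite $r$-variation guarantees a limit architecture for all regular sequences if and only if $r<2$.*

**Remark 1.**

(i) Proposition 1 and Theorem 3 with $\omega=0$ recover the sufficiency part of [1, Theorem 5] at finite width, in every norm and with no condition on Lip numbers.

(ii) Condition (1) implies finite $1$-variation. Finite $r$-variation allows $\sum\|T_{n+1}-T_n\|=\infty$ when $r>1$, and it allows the blocks to converge arbitrarily slowly.

(iii) The two thresholds differ. For $b>0$ and large $A$, the function $\omega(t)=\sqrt t\,\log^{-b}(A+1/t)$ is a gauge. It guarantees a limit at finite width exactly when $b>1/2$, and at infinite width exactly when $b>1$.

(iv) We do not claim that Theorem 3 is sharp outside Hilbert spaces.

## 6 Scaling Law of Model Size

**Theorem 4.** *Let $(T_n)$ be a regular sequence in a Hilbert space.*

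*(i) If $V_r(n)=O(n^{-a})$ for some $1<r<2$ and $a>0$, then the limit architecture exists and $\|f_n-f^*\|=O(n^{-a})$.*

*(ii) If $\|T_n-T\|=O(n^{-a})$ for some map $T$ and $a>1/2$, then the limit architecture exists and $\|f_n-f^*\|=O(n^{1/2-a})$.*

*(iii) With $a=1/2$ in (ii), the limit need not exist, even in $\mathbb R^2$.*

The proof is in Appendix C. If the blocks have a fixed number of parameters and the performance is a Lipschitz function of the network, the same exponents bound the architecture error of [1] in terms of model size. For comparison, errors of order $n^{-a}$ satisfy (1) only when $a>1$.

## 7 Conclusions

Summable condensation to one operator can be replaced by a much weaker condition on how the attracting sets move. In Hilbert spaces the admissible gauges are described exactly by one integral at finite width and by another at infinite width. Both place the critical variation exponent at $2$. We leave open the exact threshold in $L^p$ and the best dependence on $d$ in Theorem 1.

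## Appendix A. Proof Details for Section 4

Definition 1 gives $w_{j+1}\le2^{-\alpha}w_j$. Hence

$$\sum_{i>j}w_i\le Mw_j,\qquad M=(2^\alpha-1)^{-1}. \tag{6}$$

### A.1 Proof of Lemma 1

(i) For a leaf this is (C1). Otherwise $Q_I=\sum_JQ_J$, summed over the children, and $d_H(F_I,F_J)\le w_J$ by (C2). By (2),

$$|Q_J(z)-Q_J(z')|\le K\|u_J\|^{s-1}\|z-z'\|. \tag{7}$$

Let $z\in F_I$. Apply the induction hypothesis to $z'\in F_J$ and take the infimum over $z'$. This gives $Q_J(z)\le E_J+Kw_J\|u_J\|^{s-1}$. Now sum over $J$.

(ii) For $z\in F_b$, part (i) gives $\|x_b-z\|\le\|x_a-z\|+E_I^{1/s}$. Hence $\|u_I\|\le2\operatorname{dist}(x_a,F_b)+E_I^{1/s}$. Finally, $\operatorname{dist}(x_a,F_b)\le\ell_a+w_I$.

(iii) Vertices on one level have distinct left endpoints and distinct right endpoints. Since $0\le s-1\le1$,
$$R\le\sum_j2^{j+1}w_j^s+2\sum_jw_j\sum_{k\le2^{j+1}}(\ell_{m,k}^*)^{s-1}.$$
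The first sum is $\lesssim\Omega(h)^s$. In the second, exchange the order of summation. By (6),
$$\sum_{j:\,2^{j+1}\ge k}w_j\le(1+M)\,\omega(4h/k)\lesssim\omega(h/k).$$
So the second sum is $\lesssim\Gamma_m^s$. ∎

### A.2 Proof of Proposition 1

Take $F_n=F=\operatorname{Fix}T$, which is nonempty by Schauder's theorem. Then (C2) holds with $\omega=0$. For $z\in F$ we have $\|T_nx-z\|\le\|x-z\|+\|T_n-T\|$. As $D$ is bounded, (C1) holds with $\eta_n=O(\|T_n-T\|)$.

It remains to show that $\ell_n\to0$. Put $\varphi(x)=\operatorname{dist}(x,F)$, so that $\varphi(Tx)\le\varphi(x)-\psi(\|x-Tx\|)$. Fix $\delta>0$. By compactness, $\|x-Tx\|$ is bounded away from zero on $\{\varphi\ge\delta\}$. Hence there is an $N$ with $\varphi(T^Nx)\le\delta$ for all $x$. Since $T$ is uniformly continuous, $T_{n+N}\circ\cdots\circ T_{n+1}\to T^N$ uniformly. Thus $\limsup\ell_n\le\delta$. ∎

### A.3 Proof of Proposition 2

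In case (b), choose $\gamma,\kappa$ valid for both sequences. Take $F_n=\operatorname{Fix}S_n$, which is closed by the first inequality of Definition 3. The error bound gives $d_H(F_m,F_n)\le\kappa\|S_m-S_n\|$. This is (C2) for the gauge $\kappa\omega$.

In case (a), (C1) follows as in A.2. In case (b), let $z\in F_n$ and $p\in\operatorname{Fix}T_n$. Then
$$\|T_nx-z\|^2-\|x-z\|^2\le-\gamma\|T_nx-x\|^2+2\langle T_nx-x,\,p-z\rangle\le\gamma^{-1}\|p-z\|^2 .$$
Since $\operatorname{dist}(z,\operatorname{Fix}T_n)\le\kappa\epsilon_n$, (C1) holds with $\eta_n=\kappa^2\epsilon_n^2/\gamma$.

Regularity gives $\operatorname{dist}(S_nx,F_n)\le\varrho\operatorname{dist}(x,F_n)$ with $\varrho^2=\max\{0,1-\gamma/\kappa^2\}$. Together with (C2), this proves (5).

At most $2^{j+1}$ of the increments $t_k-t_{k-1}$, $k>m$, lie in $(2^{-j-1}h_m,2^{-j}h_m]$. Hence $\sum_{k>m}\omega(t_k-t_{k-1})^2\le2\Omega(h_m)^2$. Solving the recursion (5) and using the triangle inequality in $\ell^2$, we get
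$$\Big(\sum_{k\ge m}\ell_k^2\Big)^{1/2}\lesssim\ell_m+\Big(\sum_{k>m}\epsilon_k^2\Big)^{1/2}+\Omega(h_m).$$
Also $\sum_k\omega(h/k)^2\le\Omega(h)^2$ for every $h$. The Cauchy–Schwarz inequality now gives (C3) and the bound on $\Gamma_m$. ∎

## Appendix B. Existence of the Limit Architecture

### B.1 Proof of Theorem 3

By Lemma 1(ii), $\|u_I\|^{s-1}\le2\sigma_I^{s-1}+E_I^{1-1/s}$. The numbers $E_I$ on one level sum to at most $E$. So (3) and Hölder's inequality on each level give
$$E\le\eta+2KR+KE^{1-1/s}\sum_j2^{(j+1)/s}w_j .$$
Either the last term is at least $E/2$, or $E\le2\eta+4KR$. In both cases Lemma 1(iii) yields $E^{1/s}\lesssim\Gamma_m+\Omega^+(h_m)$. Lemma 1(ii) at the root then gives
$$\|x_n-x_m\|\lesssim\Gamma_m+\Omega^+(h_m).$$
The right side is independent of $n$ and of the input, and it tends to zero. So $(f_n)$ is uniformly Cauchy, and the estimate follows. ∎

With $s=2$ and Proposition 2 (take $S_n=T_n$), this proves sufficiency in Theorem 2.

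### B.2 Sufficiency at Finite Width

Now $X=\mathbb R^d$ and $s=K=2$. The idea is that a long increment of the orbit limits the motion in its own direction on all finer scales. Along one branch of the tree, only $O(d)$ essentially new directions can appear.

Put
$$\theta=\frac1{4\sqrt d},\qquad\Lambda=8d\,(4+2M/\theta).$$
Then $4\le\Lambda\lesssim d^{3/2}$ and $(1+2M)/\Lambda\le\theta$. Call a vertex $I$ *large* if $\|u_I\|>\Lambda\sigma_I$. For a large vertex, Lemma 1(ii) gives $\|u_I\|^2\le4E_I$, and therefore

$$\sigma_I\|u_I\|\le4E_I/\Lambda\le E_I. \tag{8}$$

**Step 1: a large vertex controls one direction.** Let $I=[a,b]$ be large. We construct vectors $c^I_J$, indexed by the descendants $J$ of $I$, such that for every level $i$,

$$\|c_J^I-u_I\|\le\theta\|u_I\|,\qquad\sum_{J\text{ below }I\text{ at level }i}|\langle u_J,c_J^I\rangle|\le2E_I. \tag{9}$$

Let $z_I$ and $z'_I$ be nearest points of $F_I$ to $x_a$ and $x_b$. Then $\|x_a-z_I\|+\|x_b-z'_I\|\le\sigma_I$. Moving down the tree, let $z_J$ and $z'_J$ be nearest points of $F_J$ to the two points chosen for the parent of $J$. Each moves by at most $w_J$. Put $c^I_J=z'_J-z_J$. By (6),
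$$\|c_J^I-u_I\|\le(1+2M)\sigma_I\le\theta\|u_I\|.$$

The numbers $\Delta_J=E_J-Q_J(z_J)$ and $\Delta'_J=E_J-Q_J(z'_J)$ are nonnegative by Lemma 1(i). By (7) and the recursion defining $E_J$, the value of $\Delta$ at a vertex is at least the sum of its values at the children. The same holds for $\Delta'$. Hence $\Delta_J+\Delta'_J$ sums to at most $\Delta_I+\Delta'_I$ on each level below $I$.

In a Hilbert space $Q_I(z)=\langle u_I,x_a+x_b-2z\rangle$, and likewise for $J$. Therefore
$$2|\langle u_J,c_J^I\rangle|=|\Delta_J-\Delta'_J|\le\Delta_J+\Delta'_J,$$
and, by (8),
$$\Delta_I+\Delta'_I=2E_I-2\big\langle u_I,(x_a-z_I)+(x_b-z'_I)\big\rangle\le2E_I+2\sigma_I\|u_I\|\le4E_I .$$
This proves (9).

**Step 2: marking new directions.** Work down from the root. Call a large vertex $J$ *aligned* with a marked strict ancestor $I$ if
$$|\langle u_J,c_J^I\rangle|\ge\theta\|u_J\|\|u_I\|.$$
Mark every large vertex that is aligned with none of its marked strict ancestors.

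If $J$ lies strictly below $I$ and both are marked, (9) gives $|\langle u_J,u_I\rangle|\le2\theta\|u_J\|\|u_I\|$. Suppose that a branch contains $N$ marked vertices. Let $G$ be the Gram matrix of their normalized increments, which has rank at most $d$. As in Welch's bound [19],
$$N^2=(\operatorname{tr}G)^2\le d\operatorname{tr}G^2\le dN+N^2/4 .$$
So $N\le2d$. Each term of (3), with $\eta$ split among the leaves, thus occurs in $E_I$ for at most $2d$ marked vertices $I$. Consequently

$$\sum_{I\text{ marked}}E_I\le2dE. \tag{10}$$

**Step 3: summation.** We split $\sum_Jw_J\|u_J\|$ into three parts.

- The vertices that are not large contribute at most $\Lambda R$.
- A marked vertex $I$ contributes at most $4E_I/\Lambda$, by (8).
- By (9) and (6), the vertices aligned with a marked vertex $I$ of level $j$ contribute at most
$$\sum_{i>j}w_i\frac{2E_I}{\theta\|u_I\|}\le\frac{2M}{\theta\Lambda}E_I .$$

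Inserting these bounds in (3) and using (10), we obtain
$$E\le\eta+2\Lambda R+\frac{4d(4+2M/\theta)}{\Lambda}E=\eta+2\Lambda R+\frac E2 .$$
The tree is finite, so $E<\infty$ and hence $E\le2\eta+4\Lambda R$. By Lemma 1(ii) and (iii),
$$\|x_n-x_m\|\lesssim d^{3/4}\big(\Gamma_m+\Omega(h_m)\big).$$
Thus (a) implies (b) and the estimate. By Proposition 2, it also implies (c). ∎

### B.3 Necessity at Finite Width

We begin with three observations used in both constructions.

First, metric projections onto closed convex sets $F_n\subset D$ that satisfy (4) are both regular and $\omega$-condensing. Indeed $\eta_n=\ell_n=0$ and $d_H(F_m,F_n)\le\|T_m-T_n\|$. One divergent sequence of this kind therefore refutes both (b) and (c).

Second, summing two geometric series gives

$$\sum_{j\in\mathbb Z}\omega(2^j)\min\{1,t/2^j\}\lesssim\omega(t). \tag{11}$$

Third, suppose that for each $m\geq1$ a loop of duration $2^{-m}$ starts and ends at $0$ and has modulus $C\omega$. Then the concatenation of these loops has finite duration and modulus $2C\omega$, and it tends to $0$.

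**Lemma 2.** *Let $p_n,\vartheta_n\to0$ be real sequences with $\sum(\vartheta_n-\vartheta_{n-1})^2<\infty$. Suppose that $\sum_{n=b}^{b'}p_{n-1}(\vartheta_n-\vartheta_{n-1})$ is at least $1$ on arbitrarily late ranges $[b,b']$, and at most $-1$ on arbitrarily late ranges. Then there are projections $T_n$ onto segments in a ball $D\subset\mathbb R^d$ such that no orbit converges and*
$$\|T_m-T_n\|\le C(|p_m-p_n|+|\vartheta_m-\vartheta_n|).$$

*Proof.* In a coordinate plane put $e_n=(\cos\vartheta_n,\sin\vartheta_n)$ and $e_n^\perp=(-\sin\vartheta_n,\cos\vartheta_n)$. Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$, and define
$$T_nx=\chi(\langle x,e_n\rangle)\,e_n+p_ne_n^\perp .$$
This is the projection onto a segment. Let $D$ be a ball containing all the segments. The bound on $\|T_m-T_n\|$ follows from the formula.

Along an orbit, $a_n=\langle x_n,e_n\rangle$ satisfies, for $n\geq2$ and with $\delta_n=\vartheta_n-\vartheta_{n-1}$,
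$$a_n=\chi(a_{n-1}\cos\delta_n+p_{n-1}\sin\delta_n)=\chi\big(a_{n-1}+p_{n-1}\delta_n+O(\delta_n^2)\big).$$
Suppose that the orbit converges. Then $a_n\to a^*$ for some $a^*$. If $a^*\ge0$, then eventually $a_n>-1$, so $a_n-a_{n-1}\le p_{n-1}\delta_n+O(\delta_n^2)$. Summing over late ranges with sum at most $-1$ contradicts convergence. If $a^*<0$, use the reverse inequality and the ranges with sum at least $1$. ∎

Now suppose that (a) of Theorem 1 fails, so that $\sum_j2^j\omega(2^{-j})^2=\infty$. For $0\le t\le2^{-m}$ define
$$p(t)+i\vartheta(t)=\sum_{j=m}^{\nu}\omega(2^{-j})\big(e^{(-1)^m2\pi i2^jt}-1\big).$$
By (11), this loop has modulus $C\omega$, with $C$ independent of $m$ and $\nu$. By orthogonality,
$$\int p\,d\vartheta=(-1)^m\pi\sum_{j=m}^\nu2^{j-m}\omega(2^{-j})^2 .$$
Choose $\nu$ so that the absolute value exceeds $2$. The loop is smooth, so on a sufficiently fine partition
$$(-1)^m\sum p_{n-1}(\vartheta_n-\vartheta_{n-1})\ge1,\qquad\sum(\vartheta_n-\vartheta_{n-1})^2\le2^{-m}.$$
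Concatenate the sampled loops, and use the sampling times as the clock. After a rescaling of the clock, Lemma 2 gives projections satisfying (4) with no convergent orbit. This completes the proof of Theorem 1. ∎

### B.4 Necessity at Infinite Width

Assume that $\sum_j2^{j/2}\omega(2^{-j})=\infty$. We may increase $\beta$ so that $\beta\ge1/2$. Let $N=2^\nu\ge4$, and write $|k|_N=\operatorname{dist}(k,N\mathbb Z)$. All constants below are independent of $N$ and of the loop index $m$.

**Step 1: one scale.** For $L=2^j$ with $0\le j<\nu$, there is an $N$-periodic sequence $(\xi_k)$ in a separable Hilbert space whose steps $\delta_k=\xi_k-\xi_{k-1}$ satisfy

$$\|\delta_k\|=1,\qquad\|\xi_k\|\lesssim L,\qquad\|\delta_i-\delta_k\|\lesssim\min\{1,|i-k|_N/L\}, \tag{12}$$

$$\langle\delta_i,\delta_k\rangle\le0\quad\text{and}\quad\langle\xi_i-\xi_k,\delta_k\rangle\ge-1\qquad\text{if }|i-k|_N\ge L. \tag{13}$$

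To construct it, fix a nonzero $\phi\in C_c^\infty(0,\frac12)$ and consider the translates $\phi((\cdot-k)/L)$ in $L^2(\mathbb R/N\mathbb Z)$. Their norms are of order $L^{1/2}$. Their first differences have a common norm, of exact order $L^{-1/2}$. Their second differences have norm $O(L^{-3/2})$. Dividing by the norm of the first difference gives (12). Since $\|\xi_k\|=\|\xi_{k-1}\|$, we also have $\langle\xi_k,\delta_k\rangle=\frac12$.

If $L\ge2$ and $|i-k|_N\ge L$, the arcs $(i-1,i+L/2)$ and $(k-1,k+L/2)$ are disjoint. Then $\xi_i$ and $\delta_i$ are orthogonal to $\delta_k$, which gives (13). If $L=1$, the $N$ vectors $\xi_k$ are orthogonal with squared norm $\frac12$, and (13) follows directly.

For all $i,k$, the identity $\|\delta_k\|=1$ also gives

$$\langle\delta_k-\delta_i,\delta_k\rangle\ge0,\qquad\langle\xi_i-\xi_k,\delta_k\rangle\ge-|i-k|_N. \tag{14}$$

**Step 2: one loop.** Fix $m\geq1$ and put $\tau=2^{-m}/N$. For $0\le j<\nu$ and a parameter $\lambda\in(0,1]$, set
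$$v_j=\lambda\,\omega(2^j\tau),\qquad b_j=2^{-j/2}v_j,\qquad B_j=b_0+\dots+b_j,\qquad\mu_j=2^{-j/2}B_j .$$
Then
$$\sqrt N\,B_{\nu-1}=\lambda\,2^{-m/2}\sum_{l=m+1}^{m+\nu}2^{l/2}\omega(2^{-l}).$$
The series diverges, so we can choose $\nu$ and $\lambda$ with $B_{\nu-1}^2=1/N$.

Since $b_{j+1}\le2^{\beta-1/2}b_j$, we have $B_{q+l}\le(1+l)2^{l(\beta-1/2)}B_q$. Hence

$$\sum_{j\ge q}\mu_j^2\le A\mu_q^2,\qquad A=\sum_{l\ge0}(1+l)^24^{-l(1-\beta)}<\infty. \tag{15}$$

Let $c=1/(8+8A)$. Denote by $\xi^j,\delta^j$ the sequences of Step 1 at scale $2^j$, and by $H_m$ the orthogonal sum of their spaces. In $H_m$ define
$$U_k=\bigoplus_jc\mu_j(\xi^j_k-\xi^j_0),\qquad G_k=\bigoplus_jv_j(\delta_k^j-\delta_0^j),\qquad Y_k=U_k-G_k .$$
These sequences are $N$-periodic and vanish at $k=0$. By (12) and (11),

$$\|U_k\|^2\lesssim\sum_j2^jB_j^2\le1,\qquad\|G_i-G_k\|\lesssim\omega(\tau|i-k|_N). \tag{16}$$

Suppose that $2^q\le|i-k|_N<2^{q+1}$, so that $0\le q\le\nu-1$. Use (13) for $j\le q$ and (14) for $j>q$. This gives
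$$\langle Y_i-Y_k,\,U_k-U_{k-1}\rangle\ge c\sum_{j\le q}\mu_jv_j-c^2\sum_{j\le q}\mu_j^2-c^2\,2^{q+1}\sum_{j>q}\mu_j^2 .$$
Here $\sum_{j\le q}\mu_jv_j=\sum_{j\le q}B_jb_j\ge B_q^2/2$, and $\sum_{j\le q}\mu_j^2\le2B_q^2$. With (15), the right side is at least
$$\big(\tfrac c2-2c^2(1+A)\big)B_q^2=\tfrac c4B_q^2.$$
Inequality (15) also gives $2/N^2=\mu_{\nu-1}^2\le A2^{-q}B_q^2$. So, with $c'=c/(4A)$, for all $i,k$,

$$\langle Y_i-Y_k,\,U_k-U_{k-1}\rangle\ge c'\,|i-k|_N/N^2. \tag{17}$$

**Step 3: a coordinate shared by all loops.** Define $\varepsilon>0$ by $2\pi^2\varepsilon^2=c'$, and put
$$a_k=\varepsilon\sin\frac{\pi k}N\,\sin\frac{\pi(k+1)}N .$$
This sequence is $N$-periodic, with $0\le a_k\le\varepsilon$, $a_0=0$ and $a_{N/2}\ge\varepsilon/2$. Its steps are $a_k-a_{k-1}=\varepsilon\sin(2\pi k/N)\sin(\pi/N)$, so

$$|a_k-a_{k-1}|\le\min\big\{\pi\varepsilon/N,\ 2\pi^2\varepsilon|k|_N/N^2\big\}. \tag{18}$$

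Embed $\mathbb Re\oplus\bigoplus_mH_m$ isometrically in $X$, where $e$ is a unit vector. Start from $x_0=0$ and run through the loops $m=1,2,\dots$ in order. If the $n$-th step overall is step $k\in\{1,\dots,N\}$ of loop $m$, advance the clock by $\tau$ and set
$$x_n=a_ke+U_k,\qquad g_n=G_k,\qquad y_n=x_n-g_n=a_ke+Y_k .$$
We claim that

$$\langle y_l-y_n,\,x_n-x_{n-1}\rangle\ge0\qquad\text{for all }l,n\ge1. \tag{19}$$

If $l$ is step $i$ of the same loop as $n$, then (17) and (18) bound the left side below by $(c'-\pi^2\varepsilon^2)|i-k|_N/N^2\ge0$. If $l$ belongs to another loop, the $H_m$-component of $y_l$ is $0=Y_0$, and its $e$-coordinate lies in $[0,\varepsilon]$. The lower bound is then $(c'-2\pi^2\varepsilon^2)|k|_N/N^2=0$. This proves (19).

**Step 4: the blocks.** Let $Z$ be the closed convex hull of $\{y_n\}$. By (16), both $Z$ and $(g_n)$ are bounded. Let $D$ be a closed ball containing $0$ and all the sets $Z+g_n$, and let $T_n$ be the metric projection onto $Z+g_n$.

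We have $x_n\in Z+g_n$, and (19) is the variational inequality that characterizes the projection. Hence $T_nx_{n-1}=x_n$.

Writing $P_Z$ for the projection onto $Z$, we have $T_nx=x-(\mathrm{Id}-P_Z)(x-g_n)$. The map $\mathrm{Id}-P_Z$ is nonexpansive. So (16) and the observation on concatenation in B.3 give
$$\|T_l-T_n\|\le\|g_l-g_n\|\lesssim\omega(|t_n-t_l|).$$
After a rescaling of the clock, (4) holds.

Finally, $\langle x_n,e\rangle$ equals $0$ at the end of every loop and is at least $\varepsilon/2$ in its middle. The orbit has no weak limit, which completes the proof of Theorem 2. ∎

## Appendix C. Scaling Law of Model Size

*Proof of Theorem 4.* (i) Take $S_n=T_n$, $\omega(t)=t^{1/r}$ and $t_n=-V_r(n)^r$. Then $h_n\le V_r(n)^r$. Since $r<2$, we have $\Omega^+(h_n)=O(h_n^{1/r})=O(n^{-a})$. Also $\omega(t_n-t_{n-1})\le V_r(n-1)$, so (5) gives $\ell_n=O(n^{-a})$. Apply Proposition 2(b) and Theorem 3.

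(ii) We first check that $T$ is regular. We have $d_H(\operatorname{Fix}T_m,\operatorname{Fix}T_n)\le\kappa\|T_m-T_n\|$, so these sets converge in $d_H$ to a nonempty closed set $F\subset D$. Both inequalities of Definition 3 pass to the limit, with $T$ and $F$ in place of $T_n$ and $\operatorname{Fix}T_n$. The first gives $F\subset\operatorname{Fix}T$, and the second gives the reverse inclusion.

Now apply Proposition 2(b) with $S_n=T$ and $\omega=0$. By (5), $\ell_n=O(n^{-a})$, and hence $\Gamma_n=O(n^{1/2-a})$. Theorem 3 gives the claim.

(iii) Take $\vartheta_n=(-1)^n/(\sqrt n\log(n+1))$ and $p_n=\pm n^{-1/2}$. Then
$$\sum(\vartheta_n-\vartheta_{n-1})^2<\infty,\qquad\sum|p_{n-1}|\,|\vartheta_n-\vartheta_{n-1}|=\infty .$$
So the signs of $p_n$ can be chosen to meet the hypothesis of Lemma 2. The resulting projections converge uniformly at the rate $O(n^{-1/2})$, and none of their orbits converges. ∎
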